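\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\betap}{\beta_{\mathtt P}}
\newcommand{\betau}{\beta_{\mathtt U}}
\newcommand{\cp}{C_{\mathtt P}}
\newcommand{\cu}{C_{\mathtt U}}
\newcommand{\St}{\mathtt S}
\newcommand{\It}{\mathtt I}
\newcommand{\ab}{\bar\alpha}
\newcommand{\yl}{\underline y}
\allowdisplaybreaks

\title{\LARGE\bf A Tight Approximation Threshold for Static Bayesian Persuasion in Networked SIS Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study static Bayesian persuasion of myopic agents in a susceptible-infected-susceptible (SIS) epidemic on a strongly connected network of groups. We assume that infected agents prefer protection and that the disease persists even under full protection. We first prove a lower bound on the equilibrium infection level of each group, valid for all static signals. A binary signal, computable to any precision in polynomial time, comes within an explicit, network-independent factor $\kappa$ of this bound. We then show that $\kappa$ is the best possible worst-case guarantee. When the penalty for being infected and unprotected is close enough to the cost of protection, approximating the optimal infection level within $\kappa-\varepsilon$ is NP-hard, even on undirected networks. For directed networks we also find the critical penalty. At or above it the binary signal is exactly optimal, and below it there is no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.
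\end{abstract}

\section{Introduction}

A health authority that knows who is infected can influence protective behavior through what it reports. Hota, Satapathi and Maitra \cite{hota} modeled this as Bayesian persuasion \cite{kg} in an SIS epidemic and characterized the stationary equilibria. Maitra, Hota and Par\'e \cite{mhp} then optimized over binary signals that alert every infected agent. In a single population with costly protection, the best such signal adds as many false alarms as the recipients will tolerate. They propose networked epidemics as an extension, and leave open whether alerting every infected agent is optimal.

Later work \cite{deca} designs recommendations that minimize next-step infection in a discrete-time SIS model. Pathak and Kulkarni \cite{pk} study signals about disease severity on networks, without compartmental dynamics. The closest precedent for the form of our result concerns routing. For linear latencies, Bhaskar et al.\ \cite{bcks} show that full revelation is a $4/3$-approximation to the optimal public signal and that any smaller factor is NP-hard. We know of no comparable result for epidemics, where the prior itself depends on the equilibrium.

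Networks give the sender an additional instrument. A more exposed group is easier to persuade, and can end up with fewer infections. The sender can raise the exposure of one group by leaving infected agents in another group uninformed. In this work, we bound what this instrument can achieve and show that using it optimally is intractable. The relevant constant is
\begin{equation}\label{eq:kappa}
\kappa:=1+\frac{1-\alpha}{\alpha(1+\theta)},\qquad \theta:=\frac{\cp}{(1-\alpha)L\gamma},
\end{equation}
with the parameters of Table~\ref{tab:not}. For static signals and stationary equilibria, under Assumption~\ref{as:main} below, we prove the following.

\begin{itemize}
\item A network version of the signal in \cite{mhp} is within a factor $\kappa$ of every static scheme, in every group and at every equilibrium (Theorem~\ref{th:upper}). For any fixed values of the other parameters, the factor $\kappa-\varepsilon$ is NP-hard on undirected networks once $\cu-\cp$ is small enough (Theorem~\ref{th:hard}).
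\item If $\cu-\cp\ge(1-\alpha)^2L\gamma/\alpha^2$, this signal is exactly optimal on every network. For every smaller positive value of $\cu-\cp$, some constant factor is NP-hard on directed networks (Theorems~\ref{th:upper} and~\ref{th:hard}).
\item For suitable parameters, hardness of some constant factor and a loss of nearly $\kappa$ persist when the costly-protection assumption of \cite{mhp} holds in every group (Theorem~\ref{th:costly}).
\end{itemize}
Finally, a one-way network with the numerical parameters of \cite{mhp} shows that withholding some positive results can beat every binary signal that alerts all infected agents.

\section{Networked SIS Epidemic under Bayesian Persuasion}

We place the game of \cite{hota,mhp} on the multi-group SIS model \cite{ly}. There are $n$ groups of equal size, each a continuum of agents. The entry $a_{ij}\ge0$ of a matrix $A$ measures the contact of group $i$ with group $j$. The network is \emph{undirected} if $A$ is symmetric.

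\begin{table}[t]
\centering
\caption{Parameters and variables.}\label{tab:not}
\begin{tabular}{|l|p{5.5cm}|}\hline
$0<\betap<\betau$ & Infection rates of protected and unprotected infected agents\\\hline
$\alpha\in(0,1)$ & Relative risk of a protected susceptible agent; $\ab:=1-\alpha$\\\hline
$\gamma>0$ & Recovery rate\\\hline
$\cp,\cu>0$ & Cost of protection; penalty for being infected and unprotected\\\hline
$L>0$ & Loss upon infection\\\hline
$y_i$ & Infected proportion of group $i$\\\hline
$p_i,\ q_i$ & Protected proportions among the infected and among the susceptible agents of group $i$\\\hline
\end{tabular}
\end{table}

The infected proportions evolve as
\[
\dot y_i=(1-y_i)(1-\ab q_i)\sum_ja_{ij}\big(\betap p_j+\betau(1-p_j)\big)y_j-\gamma y_i .
\]
We write the sum as $\gamma\lambda_i$ and call $\lambda_i$ the \emph{exposure} of group $i$. With $B:=(\betap/\gamma)A$ and $b:=\betau/\betap>1$,
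\[
\lambda=Bx,\qquad x_j:=\big(p_j+b(1-p_j)\big)y_j\in[y_j,by_j].
\]

A \emph{static scheme} gives each group a finite set of messages and two distributions $\mathbb P_i[\cdot|\St]$ and $\mathbb P_i[\cdot|\It]$ on it, for susceptible and infected agents. An agent of group $i$ privately receives a message $s$ and updates the prior $y_i$ to a posterior $\pi_i^+$. As in \cite{mhp}, its myopic gain from protection is
\[
\Delta U_i[s]=\pi_i^+[\It|s](\cu-\cp)+\pi_i^+[\St|s](\ab L\gamma\lambda_i-\cp).
\]

Let $h(u):=u/(1+u)$. A \emph{stationary Nash equilibrium} (SNE) consists of $y\in(0,1)^n$ and a protected proportion for each group and message, such that
\begin{equation}\label{eq:stat}
y_i=h\big((1-\ab q_i)\lambda_i\big),
\end{equation}
all recipients of $s$ protect if $\Delta U_i[s]>0$, and none does if $\Delta U_i[s]<0$. The sender wants to minimize the \emph{mean infection level} $\frac1n\sum_iy_i$. The case $n=1$, $A=1$ is the population of \cite{mhp}.

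\begin{assumption}\label{as:main}
We have $\cp<\cu$, the matrix $A$ is irreducible, and $\gamma<\alpha\betap\rho(A)$, where $\rho$ is the spectral radius.
\end{assumption}

This assumption is in force through Section~\ref{sec:limits}. It ensures that every scheme has an SNE. Indeed, let $\zeta>0$ be the Perron vector of $B$ with largest entry $1$, and let $\delta:=1-1/(\alpha\rho(B))>0$. For all strategies, the right side of \eqref{eq:stat} maps the box $[\delta\zeta,\mathbf 1]$ into itself. Kakutani's theorem applies to this map together with the best responses.

Define $\tau:=(\cu-\cp)/(\ab L\gamma)>0$. By \eqref{eq:stat} and Bayes' rule, at an SNE the gain $\Delta U_i[s]$ has the sign of
\begin{equation}\label{eq:sign}
\tau(1-\ab q_i)\lambda_i\,\mathbb P_i[s|\It]-(\theta-\lambda_i)\,\mathbb P_i[s|\St].
\end{equation}
The \emph{alert of rate $r$} sends $\bar\It$ to all infected agents and to a proportion $r$ of the susceptible agents, and sends $\bar\St$ to the rest. In the notation of \cite{mhp}, $\mu_\It:=\mathbb P[\bar\It|\It]=1$ and $\mu_\St:=\mathbb P[\bar\St|\St]=1-r$. Rate $0$ is \emph{full disclosure}. Rate $1$ carries no information, and we call it \emph{silence}.

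At exposure $\lambda$, obeying the alert is a best response when
\begin{equation}\label{eq:obey}
\tau(1-\ab r)\lambda\ge r(\theta-\lambda).
\end{equation}
With $\lambda_c:=\theta/(1+\alpha\tau)$, the solutions $r\in[0,1]$ form the interval $[0,r^*(\lambda)]$, where
\[
r^*(\lambda):=\begin{cases}\dfrac{\tau\lambda}{\theta-\lambda+\ab\tau\lambda},&\lambda\le\lambda_c,\\[2mm] 1,&\lambda\ge\lambda_c.\end{cases}
\]
This is the indifference construction of \cite{kg,mhp}. The function $r^*$ is nondecreasing and Lipschitz. Put
\[
c(\lambda):=1-\ab r^*(\lambda),\qquad f(\lambda):=h(c(\lambda)\lambda).
\]
Then $f(\lambda)=h(\alpha\lambda)$ for $\lambda\ge\lambda_c$, while for $0<\lambda\le\lambda_c$,
\begin{equation}\label{eq:f}
\frac1{c(\lambda)}=1+\frac{\ab\tau\lambda}{\theta-\lambda},\qquad
\frac1{f(\lambda)}=1+\frac1\lambda+\frac{\ab\tau}{\theta-\lambda}.
\end{equation}

\begin{lemma}\label{le:local}
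At any SNE of any scheme, each group $i$ satisfies the following.
\begin{enumerate}
\item[(a)] $f(\lambda_i)\le y_i\le h(\lambda_i)$. If $\lambda_i<\theta$, then $q_i\le\tau\lambda_i/(\theta-\lambda_i)$.
\item[(b)] If $\lambda_i>\theta$, then $x_i=y_i=h(\alpha\lambda_i)$.
\item[(c)] Under an alert of rate $r\le r^*(\lambda_i)$, we have $p_i=1$ and $q_i\ge r$.
\item[(d)] Under full disclosure with $\lambda_i<\theta$, we have $x_i=h(\lambda_i)$. Under silence with $(1+\tau)\lambda_i<\theta$, we have $x_i=bh(\lambda_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Multiply \eqref{eq:sign} by the protected proportion for message $s$ and sum over $s$. This gives $\tau(1-\ab q_i)\lambda_ip_i\ge q_i(\theta-\lambda_i)$. Hence $q_i$ satisfies \eqref{eq:obey}, which proves (a). Parts (b) and (d) are read off from \eqref{eq:sign}.

For (c), suppose $p_i<1$. Then \eqref{eq:sign} is nonpositive for $\bar\It$, which forces $r>0$ and $\lambda_i<\theta$. Recipients of $\bar\St$ therefore do not protect, so $q_i=rp_i<r$. By \eqref{eq:obey}, the expression \eqref{eq:sign} is then positive for $\bar\It$, a contradiction.
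\end{proof}

\section{Near-Optimal Static Signal}

By Lemma~\ref{le:local}, $f(\lambda)$ is the lowest infection level possible at exposure $\lambda$. It need not increase with $\lambda$, so we work with
\[
g(\lambda):=\min_{u\ge\lambda}f(u)\ \ge\ h(\alpha\lambda).
\]
Call a function \emph{admissible} if it equals $h\circ\Omega$, where $\Omega$ is continuous and nondecreasing, $\Omega(0)=0$, and $\Omega(\lambda)/\lambda$ is positive and nonincreasing.

\begin{lemma}\label{le:shape}
The function $f$ is concave on $[0,\lambda_c]$. The function $g$ is admissible, and equals $\min\{f,f(\lambda_c)\}$ on $[0,\lambda_c]$ and $f$ on $[\lambda_c,\infty)$. If $\tau\ge\ab/\alpha^2$, then $g=f$. Otherwise the left derivative of $f$ at $\lambda_c$ is negative.
\end{lemma}
\begin{proof}
By \eqref{eq:f}, on $(0,\lambda_c]$ the function $3f$ is a harmonic mean of positive affine functions, so it is concave. Beyond $\lambda_c$ it increases. This gives the formula for $g$. Also $g=h\circ\Omega$ with $\Omega(\lambda)/\lambda=\min_{t\ge1}t\,c(t\lambda)$, which is nonincreasing.

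Since $\theta-\lambda_c=\alpha\tau\lambda_c$, differentiating \eqref{eq:f} shows that the left derivative of $f$ at $\lambda_c$ has the sign of $\alpha^2\tau-\ab$. If it is nonnegative, concavity makes $f$ nondecreasing.
\end{proof}

The next lemma is a quantitative form of the classical comparison argument for concave positive operators \cite{kras}. Vector inequalities are coordinatewise.

\begin{lemma}\label{le:comp}
Let $\phi_1,\dots,\phi_n$ be admissible and $\eta\ge0$. Suppose that $u\ge0$ and $y>0$ satisfy $u_i\le\phi_i((Bu)_i)$ and $y_i\ge\phi_i((By)_i)-\eta$ for all $i$. Then $u\le(1+\eta/\min_iy_i^2)\,y$.
\end{lemma}
\begin{proof}
Let $t:=\max_ju_j/y_j$ be attained at $i$, and assume $t>1$. Put $\varphi:=\phi_i((By)_i)$. Admissibility and the identity $h(to)=th(o)/(1+(t-1)h(o))$ give
\[
ty_i\le\phi_i\big(t(By)_i\big)\le\frac{t\varphi}{1+(t-1)\varphi}.
\]
Hence $\varphi\ge y_i$ and $(t-1)y_i^2\le(t-1)y_i\varphi\le\varphi-y_i\le\eta$.
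\end{proof}

The system
\[
\yl_i=g\big((B\yl)_i\big),\qquad i=1,\dots,n,
\]
has a solution in $[\delta\zeta,\mathbf 1]$ by Brouwer's theorem. By Lemma~\ref{le:comp}, it is the only positive solution. Let $w:=B\yl$. The \emph{calibrated alert} sends group $i$ the alert of rate $r^*(w_i)$. We will bound the response of that group by the admissible function
\[
\psi_i(\lambda):=h\big(\max\{c(w_i)\min(\lambda,\theta),\ \alpha\lambda\}\big).
\]
Note from \eqref{eq:kappa} that $\kappa=h(\theta)/h(\alpha\theta)$ and $1<\kappa<1/\alpha$.

\begin{lemma}\label{le:key}
For every $i$, we have $\psi_i(w_i)=f(w_i)$ and $\psi_i(\kappa w_i)\le\kappa g(w_i)$.
\end{lemma}
\begin{proof}
The equality holds because $c\ge\alpha$, with $c=\alpha$ on $[\theta,\infty)$.

For the inequality, first note that $h(\alpha\kappa w_i)\le\kappa h(\alpha w_i)\le\kappa g(w_i)$. Now let $o:=c(w_i)\min(\kappa w_i,\theta)$. Then $h(o)\le\kappa f(w_i)$. By Lemma~\ref{le:shape}, it remains to prove $h(o)\le\kappa f(\lambda_c)$ when $w_i\le\lambda_c$.

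Put $W:=\max(\theta/w_i,\kappa)$. Then $W\ge1+\alpha\tau$, so $\chi:=\alpha\tau/(W-1)$ lies in $(0,1]$. By \eqref{eq:f},
\begin{align*}
\frac{\kappa\theta}{o}=\frac W{c(w_i)}&\ge W+\frac{\ab\tau W}{W-1}\\
&=\tau+(1-\chi)W+\frac\chi\alpha\ \ge\ \tau+\kappa,
\end{align*}
since both $W$ and $1/\alpha$ are at least $\kappa$. Therefore
\[
\frac\kappa{h(o)}\ge\kappa\Big(1+\frac1\theta\Big)+\frac\tau\theta
=1+\frac{1+\alpha\tau}{\alpha\theta}=\frac1{f(\lambda_c)},
\]
as required.
\end{proof}

We can now state the guarantee.

\begin{theorem}\label{th:upper}
Suppose Assumption~\ref{as:main} holds.
\begin{enumerate}
\item Every SNE of every static scheme satisfies $y\ge\yl$.
\item Every SNE of the calibrated alert satisfies $y\le\kappa\yl$.
\item If $\cu-\cp\ge(1-\alpha)^2L\gamma/\alpha^2$, then every SNE of the calibrated alert satisfies $y=\yl$.
\item Fix rational parameters. Given a rational $A$ and $\varepsilon\in(0,1)$, one can compute $\yl$ to relative error $\varepsilon$, and rational alert rates that meet the upper bounds in 2) and 3) up to a factor $1+\varepsilon$. The time is polynomial in the encoding length of $A$ and in $\log(1/\varepsilon)$.
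\end{enumerate}
\end{theorem}
\begin{proof}
At any SNE, $\lambda\ge By$. Lemma~\ref{le:local}(a) gives $y_i\ge f(\lambda_i)\ge g((By)_i)$, and Lemma~\ref{le:comp} proves 1). In particular, $\lambda\ge w$.

Under the calibrated alert, Lemma~\ref{le:local}(c) now gives $p_i=1$ and $q_i\ge r^*(w_i)$. Thus $\lambda=By$, and together with Lemma~\ref{le:local}(b) we obtain
\begin{equation}\label{eq:sub}
y_i\le\psi_i((By)_i).
\end{equation}
By Lemma~\ref{le:key}, the vector $\kappa\yl$ satisfies the reverse inequalities, so Lemma~\ref{le:comp} proves 2). The condition in 3) is $\tau\ge\ab/\alpha^2$. In that case $\psi_i(w_i)=g(w_i)=\yl_i$, so the same argument gives $y\le\yl$.

For 4), we use a policy iteration in which each group switches at most once. Let $g_0(\lambda):=g(\min(\lambda,\lambda_c))$ and $g_1(\lambda):=h(\alpha\lambda)$. Both are admissible, concave, $1$-Lipschitz and at most $g$. Moreover, $g=g_0$ below $\lambda_c$ and $g=g_1$ above it. For a set $S$ of groups, let $\phi_i=g_1$ for $i\in S$ and $\phi_i=g_0$ otherwise, and define
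\[
K_S:=\{u\in[0,1]^n:\ u_i\le\phi_i((Bu)_i)\ \text{for all } i\}.
\]
This set is convex. By monotonicity it has a greatest element $u^S$, at which all $n$ constraints are equalities. By Lemma~\ref{le:comp}, $u^S\le\yl$.

From \eqref{eq:f}, $1/g_0(\lambda)\le1/\lambda+1/f(\lambda_c)$. Since $1/\rho(B)<\alpha$, this shows that $\ab f(\lambda_c)\zeta\in K_\emptyset$. By irreducibility, every entry of $\zeta$ is at least $(B_{\min}/\rho(B))^{n-1}$, where $B_{\min}$ is the smallest positive entry of $B$. So $u^\emptyset\ge y_*\mathbf 1$ for an explicit $y_*>0$ of polynomial encoding length.

Whenever $u^S\ge y_*\mathbf 1$, admissibility gives each of the $n$ constraints slack at least $y_*^2/4$ at $u^S/2$. Hence $K_S$ contains a ball whose radius has polynomial encoding length. Supergradients of the piecewise rational functions $\phi_i$ give a separation oracle. For a bounded convex set with these two properties, the ellipsoid method maximizes a linear function in time polynomial in the input length and the number of digits required \cite{gls}. Since $u^S$ is the greatest element, maximizing $\sum_iu_i$ approximates every coordinate of $u^S$.

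Start with $S=\emptyset$. Estimate $Bu^S$ within $\eta$, add to $S$ every group whose estimate exceeds $\lambda_c+\eta$, and repeat. The old $u^S$ stays feasible after each addition, so $u^S$ never decreases. After at most $n+1$ rounds, $(Bu^S)_i\ge\lambda_c$ on $S$ and $(Bu^S)_i\le\lambda_c+2\eta$ off $S$. Then $u^S_i\ge g((Bu^S)_i)-2\eta$, and Lemma~\ref{le:comp} gives
\[
u^S\le\yl\le(1+2\eta/y_*^2)\,u^S.
\]

As $r^*$ is Lipschitz, for any $\eta'>0$ we can thus compute nonnegative rational rates in $[r^*(w_i)-\eta',r^*(w_i)]$. These alerts are still obeyed. So \eqref{eq:sub} holds with admissible functions that exceed $\psi_i$ by at most $\theta\eta'$. By Lemma~\ref{le:comp}, the choice $\eta'=\varepsilon y_*^2/\theta$ suffices.
\end{proof}

\begin{remark}\label{re:two}
The two assumptions of \cite{mhp} require, besides $\cp<\cu$,
\begin{equation}\label{eq:costly}
\gamma<\alpha\betap,\qquad \cp>(1-\alpha)L(\betau-\gamma).
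\end{equation}
They give $1+\theta>\betau/\gamma>1/\alpha$, and hence $\kappa<2-\alpha$. Under \eqref{eq:costly}, no static scheme can therefore halve the infection level that the calibrated alert produces in any group.
\end{remark}

\section{Limits of Static Signal Design}\label{sec:limits}

We now show that Theorem~\ref{th:upper} is sharp. The parameters are fixed rational numbers, and the input is the network. Call the design problem \emph{$\varrho$-hard} if, given a network satisfying Assumption~\ref{as:main} and a number $Y>0$, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item some scheme has mean infection level at most $Y$ at \emph{all} of its SNEs;
\item every SNE of every scheme has mean infection level greater than $\varrho Y$.
\end{itemize}
Unless $\mathrm P=\mathrm{NP}$, this rules out estimating the optimal level within a factor $\varrho$ in polynomial time, however equilibria are selected. Hardness that is independent of equilibrium selection was studied for congestion games in \cite{znx}.

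We use the following standard consequence of the PCP and parallel repetition theorems.

\begin{lemma}[\cite{almss,raz,feige,fglss}]\label{le:pcp}
For every $\sigma\in(0,1)$ there is an integer $d$ for which the following problem is NP-hard. A graph $H=(V,E)$ of maximum degree less than $d$ is given, with a partition of $V$ into $m$ cliques, called \emph{blocks}. Decide whether some independent set meets every block (a \emph{yes-instance}), or every independent set has at most $\sigma m$ vertices (a \emph{no-instance}).
\end{lemma}

Here $H$ comes from a label cover instance with soundness $\sigma$, whose degrees and alphabets are bounded in terms of $\sigma$. Each constraint gives a block made of its satisfying label pairs, and inconsistent pairs are adjacent.

Our networks encode independent sets through threshold behavior, an idea familiar from network public goods games \cite{bk,pp}. Here the encoding must withstand arbitrary signals and, in the undirected case, feedback along every edge.

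\subsection{The Construction}

Define
\[
\ell:=h(\alpha\theta),\quad D:=h(\theta)-\ell,\quad \theta_0:=\alpha^2\theta/2 .
\]
The network has a \emph{hub} $0$, a \emph{gate} $v$ and a \emph{switch} $v'$ for each $v\in V$, and $M$ \emph{audience} groups for each block. It depends on rational constants $\eta\in(0,1/8]$, $\omega>0$ and $z\in(0,\theta]$, and on
\begin{equation}\label{eq:range}
0<\xi\le\min\Big\{1,\frac z{d+1}\Big\},\qquad 0\le\xi'\le\frac{\omega^2}M .
\end{equation}
Put $\omega_1:=\omega D/(8db)$. For $uv\in E$, and for each audience group $k$ of the block $Q$ containing $v$, the entries of $B$ are
\begin{gather*}
B_{uv}=B_{vu}=\omega,\qquad B_{vv'}=B_{v'v}=\omega_1,\\
B_{kv}=\xi,\qquad B_{vk}=\xi',\qquad B_{00}=1/(\xi\omega^2),\\
B_{v0}=\theta-\omega\ell\deg(v)-\omega_1\tfrac{1+b}2h(\theta_0),\qquad B_{v'0}=\theta_0,\\
B_{k0}=z-(1-\eta)\xi D-\xi\ell|Q| .
\end{gather*}
We set $B_{0i}=B_{i0}$, let all other entries be zero, and take $A=(\gamma/\betap)B$. For small $\omega$, we have $0<B_{i0}\le\theta$ for all $i\ne0$, and $\alpha B_{00}>1$. So Assumption~\ref{as:main} holds. The network is undirected when $\xi'=\xi$.

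\begin{lemma}\label{le:gadget}
There is $\omega>0$, depending only on $\alpha,\theta,b,d,\eta$, such that the following hold for all $\tau<\ab/\alpha^2$ and all $M,z,\xi,\xi'$ as above.
\begin{enumerate}
\item In a yes-instance, some scheme is silent to the audience and has $z\le\lambda_k\le z+2\eta\xi D$ for every audience group $k$ at every SNE.
\item In a no-instance, at every SNE of every scheme, all audience groups have $\lambda_k\ge z-\xi D$. At least a proportion $1-\sigma$ of them have $\lambda_k\le z-\xi D/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
All implied constants depend only on $\alpha,\theta,b,d$. Consider any SNE. From $y_0\ge h(\alpha B_{00}y_0)$ and $y_0>0$, we get $y_0\ge1-\xi\omega^2/\alpha$. Hence $\lambda_0>\theta$ for small $\omega$, and $x_0=y_0=1-O(\xi\omega^2)$ by Lemma~\ref{le:local}(b). Since every $x_j\le b$, the definition of $B$ and \eqref{eq:range} give
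\begin{align}
\lambda_v&=\theta+\omega\sum_{u:\,uv\in E}(x_u-\ell)\nonumber\\
&\qquad+\omega_1\big(x_{v'}-\tfrac{1+b}2h(\theta_0)\big)+O(\omega^2),\label{eq:gate}\\
\lambda_{v'}&=\theta_0+O(\omega),\label{eq:switch}\\
\lambda_k&=z-(1-\eta)\xi D+\xi\sum_{v\in Q}(x_v-\ell)+O(\xi\omega^2).\label{eq:aud}
\end{align}
In particular, $\lambda_v=\theta+O(\omega)$. Every gate thus satisfies
\begin{equation}\label{eq:low}
x_v\ge\ell-O(\omega),\qquad \lambda_v>\theta\ \Rightarrow\ x_v=\ell+O(\omega).
\end{equation}

1) Let the independent set $I$ meet every block. Send full disclosure to all gates and to the switches $v'$ with $v\in I$, and silence to all other groups. Since $1+\tau<1/\alpha^2$, \eqref{eq:switch} gives $(1+\tau)\lambda_{v'}<\theta$. By Lemma~\ref{le:local}(d), $x_{v'}=h(\theta_0)+O(\omega)$ for $v\in I$, and $x_{v'}=bh(\theta_0)+O(\omega)$ otherwise.

For $v\notin I$, \eqref{eq:gate} and \eqref{eq:low} give
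\[
\lambda_v\ge\theta+\omega_1\tfrac{b-1}2h(\theta_0)-O(\omega^2)>\theta,
\]
so $x_v=\ell+O(\omega)$. For $v\in I$, all neighbors lie outside $I$, so
\[
\lambda_v\le\theta-\omega_1\tfrac{b-1}2h(\theta_0)+O(\omega^2)<\theta,
\]
and $x_v=h(\lambda_v)=\ell+D+O(\omega)$. Each block contains exactly one vertex of $I$. Hence \eqref{eq:aud} gives $\lambda_k=z+\eta\xi D+O(\xi\omega)$, which proves 1) for small $\omega$.

2) Call a gate $u$ \emph{active} if $x_u>\ell+D/(4d)$. If $u$ is active and $uv\in E$, then \eqref{eq:gate} and \eqref{eq:low} give
\[
\lambda_v-\theta\ge\frac{\omega D}{4d}-\omega_1b-O(\omega^2)=\frac{\omega D}{8d}-O(\omega^2)>0.
\]
By \eqref{eq:low}, $v$ is not active. The active gates thus form an independent set, and at least $(1-\sigma)m$ blocks contain none. The sum in \eqref{eq:aud} is at least $-O(\omega)$ for every block, and at most $D/4$ for a block without an active gate. Since $0<\eta\le1/8$, both claims follow for small $\omega$.
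\end{proof}

This brings us to the main result.

\begin{theorem}\label{th:hard}
Fix rational $\alpha,\betap,\betau,\gamma,L$ and $\cp$.
\begin{enumerate}
\item For every $\varepsilon\in(0,\kappa-1)$ and every rational $\cu>\cp$ close enough to $\cp$, the design problem is $(\kappa-\varepsilon)$-hard on undirected networks.
\item For every rational $\cu$ with $0<\cu-\cp<(1-\alpha)^2L\gamma/\alpha^2$, the design problem is $\varrho$-hard on directed networks for some $\varrho>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
All constants below are independent of $H$, so the reductions take polynomial time. There are $Mm$ audience groups and at most $(2d+1)m$ other groups. In both parts $z\ge\lambda_c$. In a yes-instance, Lemmas~\ref{le:gadget} and~\ref{le:local}(c) therefore give, for every audience group,
\begin{equation}\label{eq:yes}
y_k=h(\alpha\lambda_k)\le h(\alpha z)+2\eta\xi D .
\end{equation}

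1) Choose a small rational $\sigma$ and the corresponding $d$. Take $\eta=1/8$, $z=\theta$, $M\ge(2d+1)/\sigma$, and $\xi=\xi'\le\sigma$ satisfying \eqref{eq:range}. The network is undirected and does not depend on $\tau$. In a yes-instance, \eqref{eq:yes} bounds the mean infection level by $\ell+2\sigma$.

In a no-instance, at least a proportion $1-2\sigma$ of all groups have exposure in $[\theta-\xi D,\theta-\xi D/2]$. By Lemma~\ref{le:local}(a), these groups have $q_k\le2\tau\theta/(\xi D)$. For all small enough $\tau$, they therefore have $y_k\ge h(\theta)-2\sigma$, and the mean is at least $h(\theta)-4\sigma$. The ratio $(h(\theta)-4\sigma)/(\ell+2\sigma)$ tends to $\kappa$ as $\sigma\to0$.

2) Take $\sigma=1/2$, $z=\lambda_c$ and $\xi'=0$. By Lemma~\ref{le:shape}, we can choose rational $\nu\in(0,1]$ and $\xi$ satisfying \eqref{eq:range} such that $f'\le-\nu$ on $[\lambda_c-\xi D,\lambda_c)$. Take $\eta=\nu/16$. In a yes-instance, \eqref{eq:yes} bounds the mean over the audience by $f(\lambda_c)+\nu\xi D/8$.

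In a no-instance, Lemmas~\ref{le:gadget} and~\ref{le:local}(a) give $y_k\ge f(\lambda_c)$ for all audience groups, and $y_k\ge f(\lambda_c)+\nu\xi D/2$ for at least half of them. Their mean is at least $f(\lambda_c)+\nu\xi D/4$. For a large constant $M$, a constant gap remains in the mean over all groups.
\end{proof}

The factor $\kappa$ does not depend on $\cu$. Unless $\mathrm P=\mathrm{NP}$, Theorems~\ref{th:upper} and~\ref{th:hard} thus identify it as the polynomial-time approximation threshold in the worst case over $\cu$, for all values of the other parameters.

\subsection{Costly Protection in Every Group}

Theorem~\ref{th:hard} allows parameters satisfying \eqref{eq:costly}, but its networks contain groups with exposure above $\theta$. In a single population, \eqref{eq:costly} excludes such exposures. It also excludes them when the row sums of $A$ are at most $1$. To see this, let $R:=\betau/\gamma$, $\bar\lambda:=R-1$ and $X:=(R/b)x$, so that $\lambda=AX$. Then $\max_i\lambda_i\le Rh(\max_i\lambda_i)$, and hence
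\begin{equation}\label{eq:cap}
\lambda_i\le\bar\lambda<\theta,\qquad X_i\le Ry_i\le\bar\lambda .
\end{equation}
The single-population solution fails to extend even to this class.

\begin{theorem}\label{th:costly}
Fix rational $\alpha,\betau,\gamma,L$ with $\gamma<\alpha\betau$, and let $\varepsilon>0$. There are rational $\betap<\betau$ and $\cp<\cu$ satisfying \eqref{eq:costly} such that, among directed networks satisfying Assumption~\ref{as:main} with row sums at most $1$:
\begin{enumerate}
\item the design problem is $\varrho$-hard for some $\varrho>1$;
\item on some network, one scheme has mean infection level at most some $Y$ at all its SNEs, while every SNE of the calibrated alert has mean at least $(\kappa-\varepsilon)Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d$ correspond to $\sigma=1/2$ in Lemma~\ref{le:pcp}. Implied constants depend only on $\alpha,R,d$. For a small rational $t>0$, choose $\betap,\cp,\cu$ so that
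\[
b=1+t^2,\qquad \tau=t^3,\qquad \theta=\bar\lambda(1+t^4).
\]
Given $H$ of maximum degree less than $d$, use the groups $V\cup\{0\}$ with nonzero entries
\begin{gather*}
a_{00}=1-t^3\bar\lambda/R,\qquad a_{0v}=t^5/|V|,\\
a_{v0}=1-t^2\deg(v),\qquad a_{uv}=t^2\quad(uv\in E).
\end{gather*}
For small $t$, the row sums are at most $1$, and \eqref{eq:costly} and Assumption~\ref{as:main} hold because $\alpha R>1$.

\emph{Arbitrary schemes.} From $\lambda_0\ge a_{00}(R/b)y_0$ and \eqref{eq:stat},
\[
\lambda_0+(1-\ab q_0)^{-1}\ge R-O(t^2).
\]
If $\lambda_0\le\bar\lambda-t$, then $q_0=O(t^2)$ by Lemma~\ref{le:local}(a), which contradicts this inequality. So $\lambda_0>\bar\lambda-t$. Since $X_0\ge\lambda_0-t^5\bar\lambda$, every exposure is $\bar\lambda-O(t)$, and
\begin{equation}\label{eq:near}
y_i=h\big((1-\ab q_i)\bar\lambda\big)-O(t).
\end{equation}
Suppose $q_u>t^{1/3}$ for some $u\in V$. Then $\bar\lambda-X_u$ is at least a constant times $t^{1/3}$. By \eqref{eq:cap}, each neighbor $v$ in $H$ has $\theta-\lambda_v$ at least a constant times $t^{7/3}$. Lemma~\ref{le:local}(a) gives $q_v=O(t^{2/3})$. Thus $\{u\in V:q_u>t^{1/3}\}$ is independent.

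\emph{A scheme for an independent set $I$.} Send silence to $I\cup\{0\}$ and full disclosure elsewhere. At any SNE, $\lambda_0\le a_{00}Rh(\lambda_0)+t^5\bar\lambda$, so $\lambda_0\le\bar\lambda(1-t^3)+O(t^5)$ and $(1+\tau)\lambda_0<\theta$. Lemma~\ref{le:local}(d) gives $X_0=Rh(\lambda_0)$. Hence $\lambda_0\ge a_{00}R-1=\bar\lambda(1-t^3)$. As $Rh'(\bar\lambda)=1/R$,
\[
X_0\ge\bar\lambda(1-t^3/R)-O(t^6).
\]
All exposures are now $\bar\lambda-O(t^2)$. Lemma~\ref{le:local}(d) then gives $X_u=\bar\lambda-O(t^2)$ for $u\in V\setminus I$. For $v\in I$, it follows that
\[
\lambda_v\ge\bar\lambda(1-t^3/R)-O(t^4).
\]
This exceeds $\lambda_c=\bar\lambda(1-\alpha t^3)+O(t^4)$, because $\alpha>1/R$. By Lemma~\ref{le:local}(c), $y_v\le h(\alpha\bar\lambda)$ on $I$. All other groups have $y_i\le h(\bar\lambda)$.

\emph{Conclusion.} Let $\bar D:=h(\bar\lambda)-h(\alpha\bar\lambda)$ and $n=|V|+1\le2dm$. By taking disjoint copies of $H$, assume $m\ge4$. In a yes-instance, the scheme above has mean at most $h(\bar\lambda)-\bar Dm/n$. In a no-instance, \eqref{eq:near} shows that every SNE has mean at least
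\[
h(\bar\lambda)-\bar D(m/2+1)/n-O(t^{1/3}).
\]
The gap is at least $\bar D/(8d)-O(t^{1/3})$, which proves 1).

For 2), let $H$ have no edges and take $I=V$. The scheme above has mean at most $Y:=h(\alpha\bar\lambda)+1/n$. Under the calibrated alert all $p_i=1$, so the argument for \eqref{eq:cap} gives $\lambda_i\le R/b-1$. Then $q_i=O(t)$ by Lemma~\ref{le:local}(a), and the mean is $h(\bar\lambda)-O(t)$ by \eqref{eq:near}. As $t\to0$ and $n\to\infty$, both its ratio to $Y$ and $\kappa$ tend to $h(\bar\lambda)/h(\alpha\bar\lambda)$.
\end{proof}

The last limit equals $1+\ab/(\alpha R)$. Letting $R\downarrow1/\alpha$ shows that the factor $2-\alpha$ in Remark~\ref{re:two} cannot be lowered for the calibrated alert.

\section{Numerical Results}

We use the parameters of the dynamic signaling experiment in \cite{mhp}. All values below come from the formulas above, without simulation.

\begin{center}
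\begin{tabular}{|c|c|c|c|c|c|c|}\hline
$\alpha$&$\gamma$&$L$&$\betap$&$\betau$&$\cp$&$\cu$\\\hline
0.45&0.2&80&0.5&0.65&20&25\\\hline
\end{tabular}
\end{center}

They satisfy \eqref{eq:costly} and give $\theta=25/11$, $\tau=25/44$, $\lambda_c\approx1.810$ and $\kappa=445/324\approx1.373$. The critical value of $\cu-\cp$ is about $23.9$. These parameters therefore lie on the hard side of Theorem~\ref{th:hard}, part 2).

Consider $20$ groups that are all exposed only to group $0$, so that $a_{i0}=1$ and all other entries vanish. This matrix is reducible, but Lemma~\ref{le:local} does not use irreducibility. Group $0$ is exactly the population of \cite{mhp}. All groups have the same exposure $\lambda<\theta$, and stationarity in group $0$ reads
\begin{equation}\label{eq:ex}
\lambda+(1-0.55q_0)^{-1}=3.25-0.75p_0 .
\end{equation}

\subsection{Alerting Every Infected Agent}

The positive solution of $\lambda=2.5f(\lambda)$ is $\lambda^*\approx1.169$. It gives $1-r^*(\lambda^*)\approx0.548$, which is the optimal $\mu_\St$ reported in \cite{mhp}. Sending this signal to all groups yields the level $f(\lambda^*)\approx0.4676$.

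No scheme does better if group $0$ receives an alert. Indeed, $\lambda\ge2.5f(\lambda)$ gives $\lambda\ge\lambda^*$. We claim that also $\lambda\le1.65$. If $p_0=1$, this follows from \eqref{eq:ex}. If $p_0<1$, then \eqref{eq:sign} gives $\tau(1-0.55q_0)\lambda\le\theta-\lambda$. For $\lambda>1.65$, this forces $1-0.55q_0<2/3$, and so $p_0\ge q_0>0.6$. The left side of \eqref{eq:ex} would then exceed $3.15$, while the right side would be below $2.8$.

Since $f$ is concave on $[\lambda^*,1.65]$ and $f(1.65)\approx0.4744$, every group has $y_i\ge f(\lambda^*)$.

\subsection{Withholding Positive Results}

Now send group $0$ the signal with $\mu_\St=1$ and $\mu_\It=0.58$, and send silence to the other groups. Recipients of $\bar\It$ in group $0$ protect, so \eqref{eq:ex} gives $\lambda\le1.815$. Recipients of $\bar\St$ do not, because
\[
0.42\,\tau\lambda<0.434<0.457<\theta-\lambda .
\]
Hence $\lambda=1.815>\lambda_c$ at the unique SNE, and all agents outside group $0$ protect. Their infection level is $h(0.45\cdot1.815)\approx0.4496$, while $y_0\approx0.6448$. The mean is about $0.4593$, below $0.4676$. Thus the restriction $\mu_\It=1$ can be strictly suboptimal on a network. The improvement comes at the expense of group $0$.

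\section{Conclusions}

We determined how far the optimal static alert of \cite{mhp} extends to networks satisfying Assumption~\ref{as:main}. A calibrated version is optimal when the penalty reaches an explicit threshold, and is always within the factor $\kappa$. Below the threshold the problem is hard to approximate on directed networks. As the penalty approaches the cost of protection, the hardness factor approaches $\kappa$, even on undirected networks. We have not determined the exact approximation threshold for a fixed intermediate penalty, or for the restricted networks of Theorem~\ref{th:costly}. Time-varying signals and the convergence of learning dynamics are also outside the scope of these results.

\end{document}
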